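# An Error-Tolerant Inertial Algorithm for Split Common Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split common fixed point problem for a Bregman weak relatively nonexpansive mapping on a $p$-uniformly convex and uniformly smooth Banach space and a mapping of type (P) on a smooth Banach space. The problem is assumed to be solvable, but the two mappings and the linear operator are evaluated only within known tolerances. We propose an inertial shrinking projection algorithm that works on the epigraph of $\|\cdot\|^p/p$. Its iterates converge strongly even if the errors persist. Their limit is the Bregman projection of the starting point onto the solution set whenever the tolerances tend to zero along a subsequence. Under a source condition of order $\gamma\in(0,1]$ and a checkable restriction on the inertial step, the error after $n$ steps is
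$$O\big(n^{-\gamma/(p(p-\gamma))}+\delta^{\gamma/(p^2-\gamma)}+\eta^{\gamma/p}\big),$$
where $\delta$ is the tolerance for the mappings, measured in the dual norm, and $\eta$ is the tolerance for the linear operator. In $\ell_p$, no deterministic method improves the worst-case order of any of the three terms.

**Keywords** Split common fixed point problem · Mapping of type (P) · Inexact evaluation · Inertial algorithm · Optimal error bound

**Mathematics Subject Classification** 47H10 · 47J25 · 65J15 · 65J20

## 1 Introduction

We write $F(T)$ for the fixed point set of a mapping $T$. Let $E_1,E_2$ be real Banach spaces, $A:E_1\to E_2$ a bounded linear operator and $C\subset E_1$ a nonempty closed convex set. Given $T:E_1\to E_1$ and $U:E_2\to E_2$, the Split Common Fixed Point Problem (SCFPP) is to
$$\text{find } x\in\Gamma:=\{z\in C: z\in F(T),\ Az\in F(U)\}.\tag{1.1}$$
Censor and Segal [6] introduced it as an extension of the split feasibility problem of Censor and Elfving [5]. Takahashi [19] treated it in Banach spaces by the shrinking projection method of [20].

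In 2021, Taiwo, Jolaoso and Mewomo [18] considered (1.1) in $p$-uniformly convex and uniformly smooth spaces, with $T$ Bregman weak relatively nonexpansive and $U$ of type (P). From an inertial point $w_n$ they compute a point $y_n$ by means of $A$, $U$, $A^*$ and $T$, and set
$$C_{n+1}=\{z\in C_n:\Delta(z,y_n)\le\Delta(z,w_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.\tag{1.2}$$
Here $\Delta$ and $\Pi$ are the Bregman distance and projection. Their main result [18, Theorem 3.7] states that $x_n\to\Pi_\Gamma x_0$, and their step size does not involve $\|A\|$. Later self-adaptive methods cover other mappings and split problems; see, for instance, [13, 22].

The scheme (1.2) depends on exact evaluations, because a discarded solution is never recovered. Take $E_1=E_2=C=\mathbb R$, $T=U=A=I$, $x_0=0$ and $w_1=x_1=1$. If $T(1)$ is overestimated once, by any amount, then $C_2\subset(1,\infty)$, although $\Pi_\Gamma x_0=0$.

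Several kinds of error have been studied. Kimura [11] and Ibaraki and Saejung [10] allow nonsummable errors in the projection step. Reich and Sabach [15] allow vanishing perturbations of the argument, with the perturbed point entering the cut. Uba [21] recently proved strong convergence of an inertial shrinking method when the Fejér inequality holds up to a known additive term that tends to zero. Schöpfer, Schuster and Louis [17] studied iterative regularization of split feasibility problems.

For exact evaluations in $\mathbb R^d$, Pang [14] obtained the error $O(n^{-1/2})$ for Haugazeau's method under a linear error bound. Barros et al. [2] obtained $O(n^{-\gamma/(4-2\gamma)})$ for Halpern iterations under a Hölder error bound. We know of no result that determines how accurately $\Pi_\Gamma x_0$ can be computed when the errors in $T$ and $U$ persist, even in Hilbert spaces.

This paper answers that question under a source condition. We keep the hypotheses of [18] on $E_1$, $T$ and $U$, assume only that $E_2$ is smooth, and give a new algorithm with the following properties.

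1. It converges strongly for arbitrary errors within known tolerances $\delta_n,\eta_n\in[0,1]$. The limit is $\Pi_\Gamma x_0$ if $\liminf(\delta_n+\eta_n)=0$ (Theorem 3.7). Zero tolerances give the conclusion of [18, Theorem 3.7].
2. Under the source condition (3.9) and the inertial restriction (3.10), it satisfies the estimate in the abstract (Theorem 3.8). It needs no stopping rule, no bound on the solution and no knowledge of the constants in (3.9). For $p=2$ and exact evaluations, the exponent is that of [2, 14].
3. In $\ell_p$ this estimate has the optimal worst-case order in $n$, $\delta$ and $\eta$ simultaneously, among all deterministic methods (Theorem 5.5). For $p=2$ and $\gamma=1$ the order is $n^{-1/2}+\delta^{1/3}+\eta^{1/2}$.

An error tilts a cut, so the correction needed at $z$ grows with the distance from $z$ to the evaluation point. Cuts corrected in this way are not convex. We replace them by convex cuts on the epigraph of $\|\cdot\|^p/p$. The underlying lifting is standard in computational geometry [3]. Separate cuts for the two spaces, which remove the step size, appear in work of Reich and Tuyen [16].

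Section 2 collects the tools, and Sect. 3 contains the algorithm and its analysis. Section 4 gives applications to ill-posed equations and to random errors. The examples of Sect. 5 prove optimality, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $2\le p<\infty$ and $1/p+1/q=1$. The space $E_1$ is $p$-uniformly convex and uniformly smooth, and $E_2$ is smooth. On either space, $Jx$ is the unique functional with $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. The space $E_1$ is reflexive, and $J:E_1\to E_1^*$ is a bijection that is uniformly continuous on bounded sets. We write $t_+=\max\{t,0\}$.

The Bregman distance on $E_1$ is
$$\Delta(z,w)=\frac{\|z\|^p}{p}+\frac{\|w\|^p}{q}-\langle Jw,z\rangle .$$
There is a constant $\tau>0$, depending only on $E_1$ and $p$, such that (see [17, 23])
$$\tau\|z-w\|^p\le\Delta(z,w).\tag{2.1}$$
Direct expansion gives
$$\Delta(z,x)=\Delta(z,y)+\Delta(y,x)+\langle Jy-Jx,z-y\rangle.\tag{2.2}$$
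Taking $z=x$ and using (2.1), we get
$$\Delta(x,y)\le\langle Jx-Jy,x-y\rangle,\qquad 2\tau\|x-y\|^{p-1}\le\|Jx-Jy\|.\tag{2.3}$$
For a nonempty closed convex set $Q\subset E_1$, the Bregman projection $\Pi_Qx$ is the unique minimizer of $\Delta(\cdot,x)$ on $Q$. For $z\in Q$ it satisfies (see [17])
$$\langle Jx-J\Pi_Qx,z-\Pi_Qx\rangle\le0,\qquad \Delta(z,\Pi_Qx)\le\Delta(z,x).\tag{2.4}$$

Let $\tilde F(T)$ be the set of strong limits, and $\hat F(T)$ the set of weak limits, of sequences $\{z_n\}$ with $\|z_n-Tz_n\|\to0$.

**Definition 2.1** Suppose that $F(T)\ne\emptyset$ and $\Delta(z,Tw)\le\Delta(z,w)$ for all $z\in F(T)$ and $w\in E_1$. Then $T$ is *Bregman weak relatively nonexpansive* if $\tilde F(T)=F(T)$, and *Bregman relatively nonexpansive* if $\hat F(T)=F(T)$. A mapping $U:E_2\to E_2$ is of *type (P)* [1, 18] if
$$\langle J(y-Uy)-J(v-Uv),Uy-Uv\rangle\ge0\quad\text{for all }y,v\in E_2.$$

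For such $T$ we have $F(T)=\{z:\Delta(z,Tw)\le\Delta(z,w)\ \forall w\}$, as one sees by taking $w=z$. These inequalities are affine in $z$, so $F(T)$ is closed and convex. Parts (1) and (3) of the next lemma are as in [18, Lemma 3.1].

**Lemma 2.2** *Let $U$ be of type (P).*

1. *$y\in F(U)$ if and only if $\langle J(v-Uv),Uv-y\rangle\ge0$ for all $v$. In particular, $F(U)$ is closed and convex.*
2. *$\|y-Uy\|\le2\|v-Uv\|+6\|y-v\|$ for all $y,v$.*
3. *$\hat F(U)=F(U)$.*

*Proof* (1) Necessity follows from the definition. For sufficiency take $v=y$.

(2) Put $a=y-Uy$ and $b=v-Uv$. Then
$$(\|a\|^{p-1}-\|b\|^{p-1})(\|a\|-\|b\|)\le\langle Ja-Jb,a-b\rangle\le\langle Ja-Jb,y-v\rangle.$$
If $\|a\|>2\|b\|$, this gives $\frac14\|a\|^p\le\frac32\|a\|^{p-1}\|y-v\|$, so $\|a\|\le6\|y-v\|$.

(3) Let $v_n\rightharpoonup y$ and $v_n-Uv_n\to0$. Passing to the limit in the defining inequality for $y$ and $v_n$ gives $\langle J(y-Uy),Uy-y\rangle\ge0$. Hence $Uy=y$. ∎

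**Lemma 2.3** *Let $\lambda\ge2$, $K_0,K_1>0$ and $\varepsilon\ge0$. Suppose that $K_0\ge a_1\ge a_2\ge\dots\ge0$ and $a_{k+1}^\lambda\le K_1(a_k-a_{k+1}+\varepsilon)$ for all $k$. Then, with $c=\min\{K_0^{1-\lambda},2^{-\lambda-1}/K_1\}$,*
$$a_m\le\max\{(2K_1\varepsilon)^{1/\lambda},(cm)^{-1/(\lambda-1)}\}\qquad(m\ge1).$$

*Proof* Suppose that $a_m^\lambda>2K_1\varepsilon$. Then $a_{k+1}^\lambda\le2K_1(a_k-a_{k+1})$ for $k<m$. If $a_k\le2a_{k+1}$, then
$$a_{k+1}^{1-\lambda}-a_k^{1-\lambda}\ge a_k^{-\lambda}(a_k-a_{k+1})\ge c.$$
Otherwise the same difference is at least $(2^{\lambda-1}-1)a_k^{1-\lambda}\ge c$. Since $a_1^{1-\lambda}\ge c$, summation gives $a_m^{1-\lambda}\ge cm$. ∎

## 3 Main Results

From now on $T$ is Bregman weak relatively nonexpansive, $U$ is of type (P), and $\Gamma\neq\emptyset$. By Sect. 2, $\Gamma$ is closed and convex. Fix $x_0\in E_1$ and put
$$u=\Pi_\Gamma x_0,\qquad r(x)=\max\{\operatorname{dist}(x,C),\ \|x-Tx\|,\ \|Ax-UAx\|\}.$$
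In the update formulas of [18] the mappings enter through $JT$ and $J(I-U)$. We measure their errors in these quantities.

**Definition 3.1** Let $\delta,\eta\in[0,1]$. A triple $(y,\sigma,g)\in E_1\times[0,\infty)\times E_1^*$ is a *$(\delta,\eta)$-evaluation at $w$* if there is $v\in E_2$ such that, with $\xi=J(v-Uv)$,
$$\begin{aligned}
\|Jy-JTw\|&\le\delta, & \|v-Aw\|&\le\eta(1+\|w\|),\\
\big|\sigma-\|\xi\|\big|&\le\delta, & \|g-A^*\xi\|&\le\delta+\eta\sigma .
\end{aligned}\tag{3.1}$$

The errors may be chosen adversarially at each evaluation. They need not come from a perturbed problem that has a solution. If $\xi$ is computed as $\tilde\xi$ with error at most $\delta/\max\{1,\|A\|\}$, then the second line of (3.1) holds for $\sigma=\|\tilde\xi\|$ and any $g$ with $\|g-A^*\tilde\xi\|\le\eta\|\tilde\xi\|$.

Consider the closed convex set
$$\mathcal C=\{Z=(z,t)\in C\times\mathbb R: t\ge\|z\|^p/p\}.$$
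For $Z\in\mathcal C$ let $s(Z)=t-\|z\|^p/p$, and for $z\in C$ let $\hat z=(z,\|z\|^p/p)$. Define
$$L_w(Z)=\Delta(z,w)+s(Z),\qquad R_w(Z)=\Big(\frac{L_w(Z)}{\tau}\Big)^{1/p},\qquad \Phi(Z)=\Delta(z,x_0)+\frac{s(Z)}2.$$
The function $L_w(Z)=t+\|w\|^p/q-\langle Jw,z\rangle$ is affine. Hence $R_w$ is continuous and concave on $\mathcal C$, and $R_w(Z)\ge\|z-w\|$ by (2.1).

To a triple $(y,\sigma,g)$ at $w$ we associate two cuts:
$$L_y(Z)-L_w(Z)\le\delta R_y(Z),\tag{3.2}$$
$$\langle g,z-w\rangle+(\sigma-\delta)_+^q\le\eta(1+\|w\|)(\sigma+\delta)+(\delta+\eta\sigma)R_w(Z).\tag{3.3}$$
The left sides are affine and the right sides are concave. Each cut therefore defines a closed convex subset of $\mathcal C$.

**Algorithm 3.2** Choose $\theta\ge0$, numbers $\theta_n\in[-\theta,\theta]$ and tolerances $\delta_n,\eta_n\in[0,1]$. Let $D_1=\mathcal C$, and let $X_1=(x_1,t_1)$ minimize $\Phi$ on $D_1$. For $n\ge1$ compute
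$$\begin{cases}
w_n=J^{-1}\big[Jx_n+\theta_n(Jx_n-Jx_{n-1})\big],\\
(y_n,\sigma_n,g_n)=\text{any }(\delta_n,\eta_n)\text{-evaluation at }w_n,\\
D_{n+1}=\{Z\in D_n: Z\text{ satisfies (3.2) and (3.3) for these data}\},\\
X_{n+1}=(x_{n+1},t_{n+1})=\operatorname{argmin}_{D_{n+1}}\Phi .
\end{cases}\tag{3.4}$$

The cuts use only the computed data, the tolerances and $\tau$. As in [18], the convex subproblems are solved exactly. We begin with four lemmas.

**Lemma 3.3** *On a nonempty closed convex set $D\subset\mathcal C$, the function $\Phi$ has a unique minimizer $X=(x,t)$, and*
$$\Delta(z,x)\le2(\Phi(Z)-\Phi(X))\quad\text{for all }Z=(z,t')\in D.$$

*Proof* The function $\Phi$ is the sum of $\|z\|^p/(2p)$ and a continuous affine function. Its sublevel sets in $\mathcal C$ are bounded, so a minimizer $X$ exists by reflexivity. Moreover,
$$\Phi(Z)-\Phi(X)=\Phi'(X)(Z-X)+\tfrac12\Delta(z,x),\tag{3.5}$$
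and the first term on the right is nonnegative on $D$. This proves the inequality. Two minimizers thus have the same first component, and hence the same value of $s$. ∎

**Lemma 3.4** *Assume (3.1). If $z\in C$ satisfies $\Delta(z,Tw)\le\Delta(z,w)$ and $\langle\xi,Uv-Az\rangle\ge0$, then $\hat z$ satisfies (3.2) and (3.3). This applies to every $z\in\Gamma$, so Algorithm 3.2 is well defined and $\hat u\in D_n$ for all $n$.*

*Proof* By (2.2),
$$\Delta(z,w)\ge\Delta(z,Tw)\ge\Delta(z,y)+\langle Jy-JTw,z-y\rangle\ge\Delta(z,y)-\delta R_y(\hat z),$$
which is (3.2). Since $\langle\xi,v-Uv\rangle=\|\xi\|^q$, the second hypothesis gives
$$\langle A^*\xi,z-w\rangle+\|\xi\|^q\le\langle\xi,v-Aw\rangle\le\eta(1+\|w\|)\|\xi\|.$$
Now (3.3) follows from $(\sigma-\delta)_+\le\|\xi\|\le\sigma+\delta$ and
$$\langle g-A^*\xi,z-w\rangle\le(\delta+\eta\sigma)R_w(\hat z).$$
The last assertion follows from Definition 2.1 and Lemmas 2.2(1) and 3.3. ∎

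Put
$$s_n=s(X_n),\qquad d_n=\Delta(u,x_0)-\Phi(X_n),\qquad m_n=\Delta(x_{n+1},w_n).$$
Fix $M\ge\max\{\|A\|,\|x_0\|,\|u\|\}$. The letter $K$ denotes constants that depend only on $p,\tau,\theta,M$ and may change from line to line.

**Lemma 3.5** *The sequence $\{d_n\}$ is nonnegative and nonincreasing, and*
$$\Delta(u,x_n)\le2d_n,\qquad\Delta(x_k,x_n)\le2(d_n-d_k)\quad(k\ge n\ge1).\tag{3.6}$$
*Moreover, $d_n$, $s_n$, $\|x_n\|$, $\|w_n\|$ and $m_n$ are at most $K$.*

*Proof* Apply Lemma 3.3 on $D_n$ with $Z=\hat u$ and with $Z=X_k$. This gives (3.6) and the first assertion. Since $d_n+\Delta(x_n,x_0)+s_n/2=\Delta(u,x_0)$, the quantities $d_n$, $s_n$ and $\|x_n\|$ are bounded as claimed. The bounds on $w_n$ and $m_n$ then follow from $\|Jx\|=\|x\|^{p-1}$. ∎

The next estimate is the main step. In it the tolerance $\delta_n$ is multiplied by a power of $s_{n+1}$, which is small when $x_{n+1}$ is near $u$.

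**Lemma 3.6** *For all $n\ge1$,*
$$r(w_n)^p\le K\big(m_n+\delta_ns_{n+1}^{1/p}+\delta_n^q+\eta_n^p\big).\tag{3.7}$$

*Proof* Drop the index $n$, write $z=x_{n+1}$ and $s=s_{n+1}$, and let $B$ be the bracket in (3.7). Since $z\in C$,
$$\operatorname{dist}(w,C)^p\le\|z-w\|^p\le m/\tau.$$

The point $X_{n+1}$ satisfies (3.2). Thus, by Young's inequality,
$$\Delta(z,y)\le m+K\delta\big(\Delta(z,y)^{1/p}+s^{1/p}\big)\le\tfrac12\Delta(z,y)+KB.$$
Hence $\|z-y\|^p\le KB$. By (2.3), $\|y-Tw\|^p\le K\delta^q$. The triangle inequality now gives $\|w-Tw\|^p\le KB$.

Next put $\beta=(\sigma-\delta)_+$ and $R=R_w(X_{n+1})=((m+s)/\tau)^{1/p}$. By (3.1),
$$\|\xi\|\le\sigma+\delta\le\beta+2\delta,\qquad\|g\|\le K(\beta+\delta).$$
Also $R\le K$ and $\delta R\le K\delta(m^{1/p}+s^{1/p})\le KB$. Since $X_{n+1}$ satisfies (3.3), Young's inequality gives
$$\beta^q\le K(\beta+\delta)(m^{1/p}+\eta)+KB\le\tfrac12\beta^q+KB.$$
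Therefore $\|v-Uv\|^p=\|\xi\|^q\le KB$. Lemma 2.2(2) and $\|v-Aw\|\le K\eta$ yield $\|Aw-UAw\|^p\le KB$. ∎

**Theorem 3.7** *Let $\{x_n\}$ be generated by Algorithm 3.2.*

1. *The sequence converges strongly to a point $\bar x\in C$ with $\Delta(\bar x,x_0)\le\Delta(u,x_0)$.*
2. *If $\liminf_{n\to\infty}(\delta_n+\eta_n)=0$, then $\bar x=\Pi_\Gamma x_0$.*
3. *Suppose that $T$ is Bregman relatively nonexpansive, and fix $\theta$. For each $\epsilon>0$ there are $N$ and $\delta_*>0$ such that every run with all tolerances at most $\delta_*$ satisfies $\|x_n-u\|\le\epsilon$ for all $n\ge N$.*

*Proof* (1) The sequence $\{d_n\}$ converges, so $\{x_n\}$ is Cauchy by (3.6) and (2.1). The inequality follows from $\Delta(x_n,x_0)\le\Delta(u,x_0)$.

(2) By continuity of $J$ we have $Jw_n\to J\bar x$. Then (2.3) gives $w_n\to\bar x$ and $m_n\to0$. By Lemma 3.6, $r(w_n)\to0$ along a subsequence. Thus $\bar x\in\tilde F(T)=F(T)$, and $A\bar x\in F(U)$ by Lemma 2.2(3). So $\bar x\in\Gamma$, and (1) forces $\bar x=u$.

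(3) Take a sequence of runs, the $j$th having tolerances at most $1/j$, and indices $n_j\to\infty$. By (3.6) it suffices to show that $d_{n_j}\to0$, where each quantity belongs to the $j$th run.

Since $\sum_{k\ge2}(d_{k-1}-d_{k+1})\le K$, we can choose $2\le k=k_j<n_j$ with $d_{k-1}-d_{k+1}\to0$ as $j\to\infty$. By (3.6), $x_{k+1}-x_k\to0$ and $x_k-x_{k-1}\to0$. Uniform continuity of $J$ on bounded sets and (2.3) give $w_k-x_{k+1}\to0$ and $m_k\to0$. Hence $r(w_k)\to0$.

Because $\hat F(T)=F(T)$ and $\hat F(U)=F(U)$, every weak cluster point of the bounded sequence $\{x_{k_j+1}\}$ lies in $\Gamma$. Weak lower semicontinuity gives $\liminf_j\Delta(x_{k_j+1},x_0)\ge\Delta(u,x_0)$. Consequently
$$0\le d_{n_j}\le d_{k_j+1}\le\Delta(u,x_0)-\Delta(x_{k_j+1},x_0)\to0.\qquad∎$$

We turn to rates. By convexity and (2.4), for $x\in E_1$ and $z\in\Gamma$,
$$\Delta(u,x_0)-\Delta(x,x_0)\le\langle Ju-Jx_0,u-x\rangle\le\langle Ju-Jx_0,z-x\rangle.\tag{3.8}$$
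We assume that, for some $\kappa\ge0$ and $\gamma\in(0,1]$,
$$\Delta(u,x_0)-\Delta(x,x_0)\le\kappa\,r(x)^\gamma\quad\text{for all }x\in E_1.\tag{3.9}$$
This is a variational source condition in the spirit of [9]. By (3.8), it holds whenever the Hölder error bound $\operatorname{dist}(x,\Gamma)\le\kappa'r(x)^\gamma$ holds on the bounded set $\{x:\Delta(x,x_0)\le\Delta(u,x_0)\}$.

We also require
$$\Delta(x_n,w_n)\le\theta^2\Delta(x_n,x_{n-1})\qquad(n\ge2).\tag{3.10}$$
This is automatic in Hilbert spaces with $p=2$. In general it can be tested before the evaluation, and it always holds for $\theta_n=0$.

**Theorem 3.8** *Assume (3.9) and (3.10), and let $\delta_n\le\delta\le1$ and $\eta_n\le\eta\le1$ for all $n$. Then*
$$\|x_n-\Pi_\Gamma x_0\|\le K\Big(n^{-\frac{\gamma}{p(p-\gamma)}}+\delta^{\frac{\gamma}{p^2-\gamma}}+\eta^{\frac\gamma p}\Big)\qquad(n\ge1),\tag{3.11}$$
*where $K$ depends only on $p,\tau,\theta,M,\kappa,\gamma$.*

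*Proof* In this proof constants may also depend on $\kappa$ and $\gamma$. Let $n\ge2$. Two applications of (2.2) give
$$\begin{aligned}
m_n={}&\Delta(x_{n+1},x_n)+\Delta(x_n,w_n)\\
&+\theta_n\big[\Delta(x_{n+1},x_n)+\Delta(x_n,x_{n-1})-\Delta(x_{n+1},x_{n-1})\big].
\end{aligned}\tag{3.12}$$
Hence $m_n\le K(d_{n-1}-d_{n+1})$ by (3.6) and (3.10).

Put
$$b=\Delta(u,x_0)-\Delta(x_{n+1},x_0)=d_{n+1}+\tfrac12s_{n+1}.$$
Then $d_{n+1}\le b$ and $s_{n+1}\le2b$. The function $\Delta(\cdot,x_0)$ is Lipschitz on bounded sets, and $m_n\le K$. So (3.9) at $w_n$ gives
$$b\le\kappa r(w_n)^\gamma+K\|x_{n+1}-w_n\|\le\kappa r(w_n)^\gamma+Km_n^{\gamma/p}.$$
With $\lambda=p/\gamma\ge2$, Lemma 3.6 now yields
$$b^\lambda\le K\big(d_{n-1}-d_{n+1}+\delta b^{1/p}+\delta^q+\eta^p\big).$$
Since $b^{1/p}=(b^\lambda)^{\gamma/p^2}$, Young's inequality bounds $K\delta b^{1/p}$ by $\frac12b^\lambda$ plus a constant multiple of $\delta^{p^2/(p^2-\gamma)}$. Moreover $q\ge p^2/(p^2-\gamma)$. Therefore
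$$d_{n+1}^\lambda\le b^\lambda\le K(d_{n-1}-d_{n+1}+\varepsilon),\qquad\varepsilon=\delta^{p^2/(p^2-\gamma)}+\eta^p.$$
Apply Lemma 2.3 to $a_k=d_{2k-1}$ and use $d_n\le a_{\lceil n/2\rceil}$. For all $n\ge1$ we obtain
$$d_n\le K\big(n^{-\gamma/(p-\gamma)}+\varepsilon^{\gamma/p}\big).$$
Finally, $\tau\|x_n-u\|^p\le2d_n$ by (3.6). ∎

The same estimate holds without storing old cuts, if they are aggregated as in Haugazeau's method [7].

**Corollary 3.9** *Let $\theta_n\ge0$ for all $n$. Theorem 3.8 remains true if $D_n$ is replaced, in the third line of (3.4), by $\{Z\in\mathcal C:\Phi'(X_n)(Z-X_n)\ge0\}$.*

*Proof* This set contains $D_n$, so $\hat u\in D_n$ for all $n$ by induction. By (3.5), Lemma 3.5 remains true with $k=n+1$ in (3.6), and Lemma 3.6 is unchanged. The proof of Theorem 3.8 uses another value of $k$ only for the last term of (3.12), which is now nonpositive. ∎

## 4 Applications

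### 4.1 Ill-Posed Equations with a Fixed Point Constraint

Consider the equation $Ax=f$ with $x\in C\cap F(T)$, and suppose that it is solvable. This is (1.1) for the constant mapping $U\equiv f$, which is of type (P). Suppose that we know only $\tilde A$ and $\tilde f$ with $\|\tilde A-A\|\le\eta$ and $\|\tilde f-f\|\le\eta$, and that $JT$ is computed within $\delta$, where $\delta,\eta\le1$.

**Corollary 4.1** *Run Algorithm 3.2 with tolerances $\delta,\eta$, subject to (3.10), using $\xi_n=J(\tilde Aw_n-\tilde f)$, $\sigma_n=\|\xi_n\|$ and $g_n=\tilde A^*\xi_n$. If $Ju-Jx_0=A^*\omega$ for some $\omega\in E_2^*$, then*
$$\|x_n-u\|=O\big(n^{-1/(p(p-1))}+\delta^{1/(p^2-1)}+\eta^{1/p}\big).$$

*Proof* Condition (3.1) holds with $v=\tilde Aw_n+f-\tilde f$. By (3.8),
$$\Delta(u,x_0)-\Delta(x,x_0)\le\langle\omega,f-Ax\rangle\le\|\omega\|\,r(x).$$
So Theorem 3.8 applies with $\gamma=1$. ∎

The last term corresponds to the classical Bregman-distance rate $O(\eta)$ of variational regularization [4]. Here it is reached without a regularization parameter and is not lost by iterating further.

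### 4.2 Random Errors

Certifying (3.1) may require an upper estimate of $\|A\|$, and it is impossible for unbounded noise. The following variant needs the tolerances to be valid only eventually.

**Theorem 4.2** *Let $\eta_n=0$ and $\delta_n\to0$. Modify step $n$ of Algorithm 3.2 as follows. Compute a new triple at each of $w_1,\dots,w_n$. Let $D_{n+1}$ consist of the points of $\mathcal C$ that satisfy (3.2) and (3.3) for these $n$ triples with tolerance $\delta_n$, and put $D_{n+1}=\mathcal C$ if there are none. If all $n$ triples are $(\delta_n,0)$-evaluations for every sufficiently large $n$, then $x_n\to u$.*

*Proof* Let $\xi_k=J(Aw_k-UAw_k)$. Let $G$ be the set of $z\in C$ such that
$$\Delta(z,Tw_k)\le\Delta(z,w_k),\qquad\langle A^*\xi_k,z-w_k\rangle+\|\xi_k\|^q\le0\qquad\text{for all }k.\tag{4.1}$$
It is closed and convex and contains $\Gamma$. Put $u'=\Pi_Gx_0$. By Lemmas 3.3 and 3.4, for large $n$,
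$$\Delta(u',x_n)\le2\big(\Delta(u',x_0)-\Phi(X_n)\big).\tag{4.2}$$
In particular, $\{X_n\}$ is bounded.

Fix $k$ and let $n\to\infty$. The triples at $w_k$ converge in norm to $(Tw_k,\|\xi_k\|,A^*\xi_k)$. The right sides of the corresponding cuts, evaluated at $X_{n+1}$, tend to zero. Their left sides are affine functions of $z$ alone, with coefficients that converge in norm to those in (4.1). Hence every weak cluster point of $\{x_n\}$ lies in $G$.

It follows that $\liminf\Phi(X_n)\ge\Delta(u',x_0)$. By (4.2), $x_n\to u'$, and so $w_n\to u'$. Taking $z=u'$ in (4.1) gives $Tw_k\to u'$ and $\|Aw_k-UAw_k\|\le\|A\|\|u'-w_k\|\to0$. Thus $u'\in\Gamma\subset G$, and therefore $u'=u$. ∎

**Corollary 4.3** *Let $E_2$ also be $p$-uniformly convex, and let $A$ and $A^*$ be exact. Suppose that the $i$th call, made at a point $w$, returns $(JTw,J(I-U)Aw)+\zeta_i$. Here the $\zeta_i$ are independent, Bochner integrable and centered, and $\sup_i\mathbb E\|\zeta_i\|^q<\infty$. In Theorem 4.2 take $\delta_n=1/n$. Form each triple at step $n$ as $(J^{-1}y^*,\|\tilde\xi\|,A^*\tilde\xi)$, where $(y^*,\tilde\xi)$ is the mean of $N_n=\lceil n^{5(p-1)}\rceil$ new calls. Then $x_n\to u$ almost surely.*

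*Proof* Both dual spaces are $q$-uniformly smooth, so their product has type $q$. Hence $\mathbb E\|\sum\zeta_i\|^q\le c\sum\mathbb E\|\zeta_i\|^q$ for finite sums, with a fixed $c$ [8]. The error of each mean therefore has $q$th moment $O(N_n^{1-q})=O(n^{-5})$.

By Markov's inequality, the probability that one of the $n$ errors at step $n$ exceeds $\delta_n/\max\{1,\|A\|\}$ is $O(n^{q-4})=O(n^{-2})$. The Borel–Cantelli lemma and Theorem 4.2 complete the proof. ∎

Neither $\|A\|$ nor the size of the noise has to be known in this corollary.

## 5 Worst-Case Examples

Let $E_1=E_2=\ell_p$, with coordinates $x(0),x(1),\dots$, unit vectors $e_j$ and coordinate functionals $e_j^*$. Fix
$$\gamma\in(0,1],\qquad x_0=-e_0,\qquad C=\{x:x(2)=1\}.$$
Let $\mathcal P$ be the class of triples $(T,U,A)$ that satisfy the standing assumptions of Sect. 3, the bounds $\|A\|\le1$ and $\|u\|\le2$, and (3.9) with $\kappa=7$.

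We consider four oracles. They return $JTw$ within $\delta$, $J(v-Uv)$ within $\delta$, $Aw$ within $\eta(1+\|w\|)$, and $A^*\xi$ within $\eta\|\xi\|$. An *$n$-call method* is any deterministic rule that calls each oracle at most $n$ times, at adaptively chosen arguments, and then outputs a point $\tilde x\in\ell_p$. Put
$$\mathcal E(n,\delta,\eta)=\inf_{n\text{-call methods}}\ \sup\|\tilde x-u\|,$$
where the supremum is over $\mathcal P$ and all admissible answers.

Let $P$ replace $x(0)$ and $x(1)$ by their positive parts and leave the other coordinates unchanged. It is the Bregman projection onto $\{x:x(0),x(1)\ge0\}$, and $\|x-Px\|$ is weakly continuous. So $P$ is Bregman relatively nonexpansive. It is also of type (P), because the $j$th coordinates of $Px$ and of $J(x-Px)$ are both nondecreasing functions of $x(j)$.

**Lemma 5.1** *Let $0<\rho\le1$ and $h=\rho^\gamma$. Let $z\in\ell_p$ satisfy $z(0)=z(1)=z(2)=0$ and $\|z\|^p=h$. Put*
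$$\bar a=-e_1^*+\frac\rho he_0^*,\qquad a_z=\bar a+\frac\rho hJz.$$
*Suppose that $e_2+z\in\Gamma$ and that, for all $x$,*
$$\max\{-x(0),-x(1)\}\le r(x),\qquad\min\{\rho,\rho-\langle a_z,x\rangle\}\le5r(x).\tag{5.1}$$
*Then $u=e_2+z$, $\|u\|\le2$, and (3.9) holds with $\kappa=7$.*

*Proof* Write $r=r(x)$, $x'=x-x(2)e_2$ and $\varphi(x)=x(0)+\|x\|^p/p$. Then
$$\Delta(e_2+z,x_0)-\Delta(x,x_0)=\frac{1-|x(2)|^p}{p}+\varphi(z)-\varphi(x').\tag{5.2}$$
Since $|1-x(2)|\le r$ and $-x(0)\le r$, we have
$$\frac{1-|x(2)|^p}{p}\le\min\{1,r\}\le r^\gamma,\qquad-\varphi(x')\le\min\{1,r\}\le r^\gamma.\tag{5.3}$$
If $5r\ge\rho$, then $\varphi(z)\le h\le5r^\gamma$. If $5r<\rho$, we use convexity of $\varphi$, the identities $\varphi'(z)=(h/\rho)(a_z+e_1^*)$ and $\langle a_z,z\rangle=\rho$, and (5.1). They give
$$\varphi(z)-\varphi(x')\le\frac h\rho\big(\rho-\langle a_z,x\rangle-x(1)\big)\le6\rho^{\gamma-1}r\le6r^\gamma.$$
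In both cases (5.2) is at most $7r^\gamma$. Taking $x\in\Gamma$ shows that $u=e_2+z$, and then $\|u\|\le2$. ∎

In each example below, either $T=P$ or $(U,A)=(P,I)$. The first inequality of (5.1) therefore holds.

**Example 5.2** (Errors in the mappings) Let $0<\delta\le1$ and put
$$\epsilon=(\delta/2)^{\gamma/(p^2-\gamma)},\qquad h=\epsilon^p,\qquad\rho=\epsilon^{p/\gamma}.$$
Then $\rho^p/\epsilon=\delta/2$. For $N\ge3$ take $z=\epsilon e_N$, so that $a_z=a_N:=\bar a+(\rho/\epsilon)e_N^*$. The number $\alpha=\|a_N\|\in[1,3]$ does not depend on $N$. With $\psi(t)=\min\{\rho,(\rho-t)_+\}$, define
$$T=P,\qquad A=I,\qquad U_Nx=x+\alpha^{-1}\psi(\langle a_N,x\rangle)\,J^{-1}(a_N/\alpha).$$
For $t=\langle a_N,x\rangle$ we have
$$J(x-U_Nx)=-\alpha^{-p}\psi(t)^{p-1}a_N,\qquad\langle a_N,U_Nx\rangle=t+\psi(t).$$
Both $-\psi(t)^{p-1}$ and $t+\psi(t)$ are nondecreasing, so $U_N$ is of type (P). Also $e_2+z\in\Gamma$ and $\psi(t)\le3\|x-U_Nx\|$. By Lemma 5.1 the problem lies in $\mathcal P$ and $u=e_2+\epsilon e_N$.

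Answer a call for $J(v-U_Nv)$ by $-\alpha^{-p}\psi(\langle\bar a,v\rangle)^{p-1}\bar a$, and answer all other calls exactly. No answer depends on $N$, so neither the queries nor the output $\tilde x$ do. The error at $v$ is at most
$$\frac{\rho^p}{\epsilon}+\big|\psi(\langle a_N,v\rangle)^{p-1}-\psi(\langle\bar a,v\rangle)^{p-1}\big|.$$
This tends to $\delta/2$ as $N\to\infty$, because $v(N)\to0$. There are finitely many queries. Hence, for large $N$, all answers are admissible and $|\tilde x(N)|\le\epsilon/2$. Thus, for every $n$,
$$\mathcal E(n,\delta,\eta)\ge\tfrac12(\delta/2)^{\gamma/(p^2-\gamma)}.$$

**Example 5.3** (Errors in the linear operator) Let $\rho=\eta\in(0,1]$, $h=\eta^\gamma$ and $z=h^{1/p}e_3$. Then $\|a_z\|\le3$. Take $T=U=P$ and
$$A_bx=\tfrac14\big(\langle a_z,x\rangle-b\,x(2)\big)e_0,\qquad b\in\{0,\rho\}.$$
Both operators have norm at most one. For $b=\rho$ we have $e_2+z\in\Gamma$ and
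$$\rho-\langle a_z,x\rangle\le\rho|1-x(2)|+4\|A_\rho x-PA_\rho x\|\le5r(x).$$
So this problem lies in $\mathcal P$ and $u=e_2+z$. For $b=0$ we have $e_2\in\Gamma$, and (5.3) gives $\Delta(e_2,x_0)-\Delta(x,x_0)\le2r(x)^\gamma$. So this problem also lies in $\mathcal P$, with $u=e_2$.

Since $\|A_0-A_\rho\|\le\eta$, exact answers for $A_0$ are admissible for both problems. Hence
$$\mathcal E(n,\delta,\eta)\ge\tfrac12\|z\|=\tfrac12\eta^{\gamma/p}.$$

**Example 5.4** (Finitely many calls) We adapt the resisting oracle of Nemirovski and Yudin [12]. Let $N=2n$ and $\rho=N^{-1/(p-\gamma)}$, so that $h=\rho^\gamma=N\rho^p$. For an ordering $j_1,\dots,j_N$ of $\{3,\dots,N+2\}$ and signs $\omega_i=\pm1$, put
$$z=\rho\sum_{i=1}^N\omega_ie_{j_i},\qquad a_i=\bar a+\omega_ie_{j_i}^*,\qquad H_i=\{x:\langle a_i,x\rangle\ge\rho\}.$$
Then $e_2+z\in\bigcap_iH_i$ and $\|a_i\|\le3$, and $a_z$ is the mean of the $a_i$. Let $i(x)$ be the least index that minimizes $\omega_ix(j_i)$. Define $Tx=\Pi_{H_{i(x)}}x$, $U=P$ and $A=I$. We have
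$$\rho-\langle a_z,x\rangle\le\max_i\big(\rho-\langle a_i,x\rangle\big)\le3\|x-Tx\|.$$
Thus $\hat F(T)=F(T)=\bigcap_iH_i$, and $T$ is Bregman relatively nonexpansive by (2.4). By Lemma 5.1 the problem lies in $\mathcal P$ and $u=e_2+z$.

Suppose that the $k$th call for $JT$ is made at $x$. Choose an unused index $j_k$ with $|x(j_k)|$ maximal, and a sign with $\omega_kx(j_k)=-|x(j_k)|$. Whatever the later choices are, $i(x)\le k$. The exact answer is therefore already determined, and we return it.

When the method stops, at least $n$ indices are unused. Order them arbitrarily and choose their signs so that $\omega_i\tilde x(j_i)\le0$. This gives
$$\mathcal E(n,\delta,\eta)\ge n^{1/p}\rho=2^{-1/p}(2n)^{-\gamma/(p(p-\gamma))}.$$

**Theorem 5.5** *There are $c_1,c_2>0$, depending only on $p$ and $\gamma$, such that for all $n\ge1$ and $\delta,\eta\in[0,1]$,*
$$c_1\le\frac{\mathcal E(n,\delta,\eta)}{n^{-\frac{\gamma}{p(p-\gamma)}}+\delta^{\frac{\gamma}{p^2-\gamma}}+\eta^{\frac\gamma p}}\le c_2.$$
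*For each fixed $\theta$, Algorithm 3.2 subject to (3.10) attains this order.*

*Proof* Since $\|A\|\le1$, one call to each oracle produces a $(\delta,\eta)$-evaluation, as noted after Definition 3.1. Thus returning $x_{n+1}$ is an $n$-call method. Theorem 3.8, with $M=2$ and $\kappa=7$, gives the last assertion and, for $\theta=0$, the upper bound. The lower bound follows by averaging the bounds in Examples 5.2–5.4. The first of these is trivial when $\delta=0$, and the second when $\eta=0$. ∎

## 6 Conclusion

We have extended the strong convergence result of [18] to evaluations with errors, by moving the shrinking sets to an epigraph. With known tolerances the iterates always converge strongly, and tolerances that vanish along a subsequence suffice to recover $\Pi_\Gamma x_0$. Under (3.9) and (3.10) the algorithm satisfies the three-term estimate (3.11), whose worst-case order cannot be improved in $\ell_p$ by any deterministic method. Example 5.2 shows that the term $\delta^{\gamma/(p^2-\gamma)}$ remains however large the finite budget of evaluations is. Optimality here concerns evaluations of the operators; the cost of the convex subproblems is not counted.
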